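\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\h}{\bm h}
\newcommand{\y}{\bm y}
\newcommand{\n}{\bm n}
\newcommand{\f}{\bm f}
\newcommand{\R}{\bm R}
\newcommand{\I}{\bm I}
\newcommand{\PP}{\bm\Pi}
\newcommand{\HH}{\mathsf H}
\newcommand{\LL}{\mathcal L}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Off-Grid Sparse Bayesian Learning Attains the Super-Resolution Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines the resolution of off-grid sparse Bayesian learning (SBL) from a single measurement vector. We prove that the type II maximum likelihood estimate returns exactly the true number of sources, and locates them with minimax-optimal error, once the noise is a constant factor below the level at which every method can fail. No separation is assumed. The sources may cluster on several scales, their weights may have arbitrary phases and dynamic range, and the dictionary may be any smooth nondegenerate curve. For a cluster of $S$ sources with spacing $\Delta$, the admissible noise is of order $\Delta^{2S-1}$. The proof rests on a determinant inequality: no covariance that explains the data has a much smaller determinant than the true one. The guarantee does not extend to local minimizers, which can miss three sources at arbitrarily high signal-to-noise ratio. For Kronecker-structured signals, decomposition followed by off-grid SBL matches, up to a logarithmic factor, the resolution of an oracle that knows all other factors.
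\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{irection} finding, spectral analysis, and wireless channel estimation all require the recovery of a few continuous parameters from a measurement
\begin{equation}\label{eq.model}
\y=\y_0+\n\in\mathbb C^M,\qquad \y_0=\sum_{s=1}^S x_s\h(\psi_s).
\end{equation}
Here, $\h(\cdot)$ is a known function, such as a steering vector, and $\n$ is noise. The parameters $\psi_s$, the complex weights $x_s$, and the number $S$ are unknown. The difficult case is when some parameters are closer than the Rayleigh length.

Sparse Bayesian learning (SBL) \cite{tipping,wipf} is widely used in this case. It assigns Gaussian priors to the weights of candidate parameters and fits their variances by type II maximum likelihood (ML). Its off-grid versions also fit the candidates themselves \cite{yang13,hansen,pote,he}. He and Joseph \cite{he} combine one such algorithm, OffSBL, with a tensor decomposition to handle Kronecker-structured signals. They prove that its cost converges, observe high resolution in simulations, and name the analysis of its resolution as future work. Two lines of research bear on this question, and neither answers it.

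First, the theory of SBL concerns other regimes. In the noiseless limit, its global minimizers are maximally sparse \cite{wipf}. The closest result to ours is due to Yang and Xie \cite[Theorem 2]{yangxie}. For a fixed noiseless line spectrum, they show that a log-determinant penalty recovers a sparsest decomposition as its regularization parameter tends to zero. This gives no noise tolerance or resolution. Noisy guarantees are available on a finite grid with many snapshots \cite{khanna}, and large-system characterizations are available for Gaussian matrices \cite{xiao}. The gridless Toeplitz likelihood has a benign landscape when the population covariance is given \cite{busbib}.

Second, the theory of super-resolution concerns other estimators. In the worst case, a cluster of $S$ sources with spacing $\Delta$ can be resolved only if the noise is $O(\Delta^{2S-1})$ \cite{donoho,demanet,bgy,liuzhang}. For uniform Fourier samples and known $S$, ESPRIT attains the corresponding error rate on separated clumps \cite{huang}. Total variation minimization does not need $S$, but its guarantees require separated sources \cite{candes} or positive weights \cite{denoyelle}.

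We show that SBL reaches this limit with none of these restrictions. Our contributions are the following.
\begin{itemize}
\item \emph{Resolution guarantee:} Every global minimizer of the off-grid SBL cost has exactly $S$ atoms, with an explicit error bound for each source (Theorem~\ref{thm.main}). So does every stationary point whose cost is at most that of the true parameters.
\item \emph{Optimality:} For every configuration of the parameters, the noise threshold and the location error are optimal up to constants (Theorem~\ref{thm.lower}).
\item \emph{Local minima:} For three sources and noiseless data, the cost can have local minimizers with the wrong number of atoms, all far from the cluster relative to its size (Theorem~\ref{thm.local}).
\item \emph{Application:} The results cover uniform and randomly compressed arrays, with constants independent of the array size. They give an end-to-end guarantee for the decomposition-based estimator of \cite{he} (Sec.~\ref{sec.app}).
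\end{itemize}
To our knowledge, Theorem~\ref{thm.main} is the first resolution guarantee for SBL with one noisy snapshot. It is a statement about the estimator defined by the cost. We do not prove that a particular iteration reaches that estimator.

\emph{Notation:} We write $[S]=\{1,\dots,S\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $\delta_t$ for a unit mass at $t$. The relation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, constants depend only on $S$ and the constant $\kappa$ defined below.

\section{Signal Model and Off-Grid SBL}

In this section, we specify the dictionary, the noise level, and the estimator.

\subsection{Dictionary and Noise}

We measure parameters in units comparable to the Rayleigh length. The parameter set $\Psi$ is either a circle of length at least $4$ or a compact interval. In the latter case, the sources lie at distance at least $1$ from the endpoints. For $t,u\in\Psi$ and a finite multiset $W\subset\Psi$, let
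\[
d(t,u)=\min\{1,|t-u|\},\qquad D_W(t)=\prod_{w\in W}d(t,w).
\]
Let $\PP_W$ be the orthogonal projection onto the span of $\{\h(w)\}_{w\in W}$, and let $\PP_W^\perp=\I-\PP_W$. We call $\h$ \emph{$(k,\kappa)$-regular} if it is $k$ times continuously differentiable and, for all $t\in\Psi$,
\begin{equation}\label{eq.regular}
\max_{0\le i\le k}\|\h^{(i)}(t)\|\le\kappa,\qquad
\|\PP_W^\perp\h(t)\|\ge\kappa^{-1}D_W(t)\ \text{ for all sets $W$ with }|W|<k.
\end{equation}
This is a quantitative way of saying that any $k$ atoms are linearly independent, with derivatives replacing atoms that coalesce. Sec.~\ref{sec.app} verifies it for arrays.

The noise enters through the seminorm
\[
\epsilon(\n)=\sup_{W}\frac{\|\PP_W\n\|}{\sqrt{|W|}},
\]
where $W$ ranges over all nonempty finite subsets of $\Psi$. We always have $\epsilon(\n)\le\|\n\|$. For white Gaussian noise on an array, $\epsilon(\n)$ exceeds the standard deviation of one entry by at most a logarithmic factor (Lemma~\ref{lm.array}).

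Let $X=\{\psi_1,\dots,\psi_S\}$ and $X_s=X\setminus\{\psi_s\}$. The difficulty of an instance is described by
\begin{equation}\label{eq.beta}
p_s=D_{X_s}(\psi_s),\qquad \Delta_s=\min_{l\ne s}d(\psi_s,\psi_l),\qquad
\beta=\min_{s\in[S]}|x_s|\,p_s^2\Delta_s,
\end{equation}
with $p_1=\Delta_1=1$ if $S=1$.

\subsection{The Type II ML Cost}

We encode grid points $\tau_j$ and prior variances $\gamma_j\ge0$ as a finitely supported measure $\mu=\sum_j\gamma_j\delta_{\tau_j}$. For a noise parameter $\lambda>0$, the off-grid SBL cost is
\begin{equation}\label{eq.cost}
\LL(\mu)=\log\det\R_\mu+\y^\HH\R_\mu^{-1}\y,\qquad
\R_\mu=\lambda\I+\int\h\h^\HH\dd\mu .
\end{equation}
This is the cost of OffSBL with the noise variance held fixed, as it is in the convergence analysis of \cite{he}. A global minimizer exists, because the matrices $\int\h\h^\HH\dd\mu$ form a closed cone on which the cost is coercive. Define
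\[
K(t)=\h(t)^\HH\R_\mu^{-1}\h(t),\qquad q(t)=\h(t)^\HH\R_\mu^{-1}\y,\qquad g=K-|q|^2 .
\]
The derivative of $\LL$ in the direction $\delta_t$ is $g(t)$. We call $\mu$ \emph{stationary} if $g\ge0$ on $\Psi$ and $g=0$ on the support of $\mu$. All global minimizers, and all local minimizers in the weak topology, are stationary. The estimated weight of an atom $\tau_j$ is its posterior mean $\hat x_j=\gamma_jq(\tau_j)$.

\section{Theoretical Analysis}

This section presents the resolution guarantee, its optimality, and its failure at local minimizers.

\subsection{Resolution of Off-Grid SBL}

Let $\mu_0=\sum_s|x_s|^2\delta_{\psi_s}$ be the measure of the true parameters.

\begin{thm}[Resolution]\label{thm.main}
Let $\h$ be $(3S,\kappa)$-regular. There are constants $C_0,C_1$, depending only on $S$ and $\kappa$, with the following property. Suppose that
\begin{equation}\label{eq.window}
C_0\,\epsilon(\n)\le\sqrt\lambda\le\beta/C_0 .
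\end{equation}
Let $\mu$ be a global minimizer of \eqref{eq.cost}, or any stationary point with $\LL(\mu)\le\LL(\mu_0)$. Then $\mu$ has exactly $S$ atoms. They can be labeled so that, with $\eta=\epsilon(\n)+\lambda/\beta$,
\begin{equation}\label{eq.errors}
|\tau_s-\psi_s|\le\frac{C_1\eta}{|x_s|p_s^2}\le\frac{\Delta_s}{10},\qquad
|\hat x_s-x_s|\le\frac{C_1\eta}{p_s^2\Delta_s},\qquad
\Big\|\sum_{s=1}^S\hat x_s\h(\tau_s)-\y_0\Big\|\le C_1\eta .
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app.main}.
\end{proof}

If $\epsilon_0$ is an upper bound on $\epsilon(\n)$, the choice $\sqrt\lambda=C_0\epsilon_0$ resolves every instance with $\beta\ge C_0^2\epsilon_0$, and then $\eta\le2\epsilon_0$. Fixing $C_0$ requires only an upper bound on $S$. Since the minimizers over all measures have $S$ atoms, they are also the global minimizers of the OffSBL problem with any number $N\ge S$ of movable grid points.

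To interpret \eqref{eq.errors}, consider a cluster of $\ell$ sources with spacing $\Delta$ and weights of order one, at distance at least $1$ from the other sources. In this cluster, $p_s\asymp\Delta^{\ell-1}$. The threshold becomes $\epsilon_0\lesssim\Delta^{2\ell-1}$, and the location and weight errors are of order $\epsilon_0\Delta^{2-2\ell}$ and $\epsilon_0\Delta^{1-2\ell}$. These are the minimax rates of \cite{bgy}. Isolated sources suffer no amplification.

The obstacle in the proof is that $\log\det\R_\mu$ does not count atoms. It decreases when atoms approach each other or lose mass. A wrong configuration could thus pay for extra atoms by making the leading eigenvalues of $\R_\mu$ smaller. Lemma~\ref{lm.det} shows that such trades gain at most a constant, all the way to the optimal noise threshold.

\subsection{Optimality}

The next result adapts the finite-difference construction of \cite{donoho,demanet,liuzhang} to arbitrary configurations.

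\begin{thm}[Lower Bound]\label{thm.lower}
Let $\h$ be $(3S,\kappa)$-regular. Fix any $X$, any $\epsilon_0>0$, and any $b\ge1$, and set $\psi_s'=\psi_s+\Delta_s/(3b)$. There are weights with $|x_s|\asymp|x_s'|\asymp b\epsilon_0/(p_s^2\Delta_s)$ such that
\[
\Big\|\sum_s x_s\h(\psi_s)-\sum_s x_s'\h(\psi_s')\Big\|\le\epsilon_0 .
\]
\end{thm}
\begin{proof}
Split the set $Y$ of all $2S$ points into groups by cutting at every gap longer than $1/(2S)$. Each group has diameter less than $1$, and the divided difference of $\h$ over it has norm at most $\kappa$. In the sum of these divided differences, the coefficient of $\h(w)$ for $w\in\{\psi_s,\psi_s'\}$ has modulus $\asymp1/D_{Y\setminus\{w\}}(w)\asymp b/(p_s^2\Delta_s)$. Multiplying the sum by $\epsilon_0/(2S\kappa)$ gives the weights.
\end{proof}

The two instances can produce the same measurement with $\|\n\|\le\epsilon_0$. On one of them, any estimator therefore errs by at least $\Delta_s/(6b)\asymp\epsilon_0/(|x_s|p_s^2)$ for some $s$, which matches \eqref{eq.errors}. For $b=1$, we have $\beta\asymp\epsilon_0$ and an error of at least $\Delta_s/6$. Thus, for every $X$, the threshold $\beta\gtrsim\epsilon_0$ is optimal in the worst case over weights and noise.

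\subsection{Local Minima}

We next show that the condition on the cost in Theorem~\ref{thm.main} cannot be removed.

\begin{thm}[Spurious Local Minima]\label{thm.local}
Let $m\ge4$ and $D>1$. Let $\h$ be $(3m,\kappa)$-regular, with $[-2,2]\subset\Psi$. There are nonzero real weights $x_1,x_2,x_3$ such that the following holds for all sufficiently small $\Delta>0$. If
\[
\y=x_1\h(-\Delta)+x_2\h(0)+x_3\h(\Delta),\qquad \lambda=\Delta^{2m+3},
\]
then $\LL$ has a local minimizer in the weak topology with exactly $m$ atoms, all in $[D\Delta,(D+1)\Delta]$.
\end{thm}
\begin{proof}
See Appendix~\ref{app.local}.
\end{proof}

Here $\n=\bm0$ and $\beta/\sqrt\lambda\asymp\Delta^{7/2-m}\to\infty$, so \eqref{eq.window} holds with an arbitrarily large margin. The global minimizer resolves the three sources. Yet the spurious minimizer cannot be improved by slightly moving, splitting, or adding atoms. In particular, the benign population landscape of \cite{busbib} has no counterpart for the single-snapshot cost \eqref{eq.cost}.

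\section{Application: Kronecker-Structured Channel Estimation}\label{sec.app}

Let $\bm a_L(t)=L^{-1/2}[e^{\mathrm jlt/L}]_{l=0}^{L-1}$ be the steering vector of a uniform linear array, defined on a circle of length $2\pi L$. When written in terms of spatial frequency, all three dictionaries in the intelligent reflecting surface (IRS) model of \cite{he} have the form $\bm\Phi\bm a_L$ with $\bm\Phi\in\mathbb C^{M\times L}$.

\begin{lemma}[Array Dictionaries]\label{lm.array}
Let $L\ge k\ge2$ and $0<\delta<1/2$. There are an absolute constant $C$ and a constant $\kappa_k$, depending only on $k$, such that:
\begin{enumerate}
\item[(a)] $\bm a_L$ is $(k,\kappa_k)$-regular.
\item[(b)] If the entries of $\sqrt M\bm\Phi$ are independent and uniform on the unit circle, and $M\ge C(k\log L+\log(1/\delta))$, then $\bm\Phi\bm a_L$ is $(k,2\kappa_k)$-regular with probability at least $1-\delta$.
\item[(c)] If $\h=\bm\Phi\bm a_L$ for any fixed $\bm\Phi$, and $\n\sim\mathcal{CN}(\bm0,\sigma^2\I)$, then $\epsilon(\n)\le C\sigma\sqrt{\log(LM/\delta)}$ with probability at least $1-\delta$.
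\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app.array}.
\end{proof}

Thus, $O(S\log L)$ random configurations of an $L$-element IRS suffice for Theorem~\ref{thm.main}, however close the $S$ paths are. Under Gaussian noise, $\lambda$ is the noise variance inflated by a logarithmic factor.

Now let $\bar\y=\otimes_{i=1}^I\y_i+\bar\n\in\mathbb C^{\bar M}$, where $\bar\n\sim\mathcal{CN}(\bm0,\sigma^2\I)$ and $\y_i\in\mathbb C^{M_i}$. The method of \cite{he} applies off-grid SBL to the leading left singular vector $\bm e_i$ of the $i$th mode matricization of $\bar\y$. Define
\[
\varrho=\|\otimes_l\y_l\|/\sigma,\qquad \sigma_i=\|\y_i\|/\varrho .
\]
For an oracle that knows all factors except $\y_i$, a sufficient statistic is $\y_i$ plus white noise of variance $\sigma_i^2$.

\begin{coro}\label{coro}
Fix $i$, and let $\y_i=\sum_{s=1}^Sx_s\h(\psi_s)$, where $\h=\bm\Phi\bm a_L$ is $(3S,\kappa)$-regular. Put $\chi=\sqrt{\log(LM_i/\delta)}$ with $0<\delta<1/2$. There are constants $c,C,C'$ such that the following holds if $\varrho^2\ge C(M_i+\bar M/M_i)$ and $\beta\ge C'\sigma_i\chi$. With probability at least $1-\delta-Ce^{-cM_i}$, every global minimizer of \eqref{eq.cost} with data $\bm e_i$ and $\sqrt\lambda=C\chi/\varrho$ has exactly $S$ atoms, and
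\[
|\tau_s-\psi_s|\le\frac{C'\sigma_i\chi}{|x_s|p_s^2},\qquad s\in[S].
\]
\end{coro}
\begin{proof}
After division by $\sigma$, the matricization is $\bm Y=\varrho\bm u\bm v^\HH+\bm N$, where $\bm u=\y_i/\|\y_i\|$, $\|\bm v\|=1$, and $\bm N$ is standard Gaussian. By Gaussian covariance bounds \cite[Ch.~4]{vershynin}, with probability at least $1-Ce^{-cM_i}$,
\[
\|\bm Y\bm Y^\HH-(\bar M/M_i)\I-\varrho^2\bm u\bm u^\HH\|\lesssim\varrho\sqrt{M_i}+\sqrt{\bar M}+M_i\lesssim\varrho\sqrt{M_i}.
\]
The phase of $\bm e_i$ does not affect \eqref{eq.cost}, so we write $\bm e_i=\bm u\cos\vartheta+\bm w\sin\vartheta$ with $\vartheta\in[0,\pi/2]$ and a unit vector $\bm w\perp\bm u$. The Davis--Kahan theorem gives $\sin\vartheta\lesssim\sqrt{M_i}/\varrho$, and hence $\cos\vartheta\ge1/2$.

By unitary invariance, $\bm w$ is distributed as the normalization of $\bm z-\bm u\bm u^\HH\bm z$, with $\bm z$ standard Gaussian. This vector has norm $\gtrsim\sqrt{M_i}$ with probability at least $1-Ce^{-cM_i}$. By Lemma~\ref{lm.array}(c), its seminorm is at most $\epsilon(\bm z)+|\bm u^\HH\bm z|\lesssim\chi$ with probability at least $1-\delta$. Therefore, $\epsilon(\bm w\sin\vartheta)\lesssim\chi/\varrho$. We now apply Theorem~\ref{thm.main} with weights $x_s\cos\vartheta/\|\y_i\|$.
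\end{proof}

Theorem~\ref{thm.lower} with $\epsilon_0=\sigma_i$ gives two instances that even the oracle confuses with constant probability. Hence, in this regime, not knowing the other factors or the number of paths costs at most a factor of order $\chi$.

\section{Conclusion}

We showed that the off-grid type II ML estimate identifies the number of sources and attains the super-resolution limit from one snapshot, for arbitrary configurations and complex weights. The guarantee carries over to decomposed Kronecker-structured measurements. We also showed that local minimizers can fail on instances that the global minimizer resolves. Our analysis keeps $\lambda$ fixed and does not optimize the dependence of the constants on $S$. It remains open whether two sources can produce spurious local minima, and whether gradually decreasing $\lambda$ avoids those of Theorem~\ref{thm.local}.

\appendices

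\section{Proof of Theorem~\ref{thm.main}}\label{app.main}

Dividing $\y$ by $\sqrt\lambda$ and $\mu$ by $\lambda$, we assume $\lambda=1$. Then $\beta\ge C_0$ and $\epsilon(\n)\le1/C_0$. Implied constants never depend on $C_0$, which is taken sufficiently large. For a set or sequence $W$, let $\bm G_W$ be the Gram matrix of its atoms, and let $V(W)$ be the product of $d(w,w')$ over its unordered pairs. We put
\[
d_{sl}=d(\psi_s,\psi_l),\qquad \mathcal D=V(X)^2\prod_s|x_s|^2,
\]
and note that $\prod_sp_s=V(X)^2$.

\subsection{Interpolation Estimates}

\begin{lemma}\label{lm.interp}
Let $W\subset\Psi$ be a finite set. Let $\varphi$ be a vector-valued function whose derivatives of orders $0,\dots,|W|+1$ have norm at most $A$. Then
\begin{equation}\label{eq.interp}
\|\varphi(t)\|\le AD_W(t)+\sum_{w\in W}\|\varphi(w)\|\frac{D_{W\setminus\{w\}}(t)}{D_{W\setminus\{w\}}(w)} .
\end{equation}
If $\varphi$ vanishes on $W$ and $t\notin W$, then also
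\begin{equation}\label{eq.deriv}
\|\varphi'(t)\|\le AD_W(t)\Big(1+\sum_{w\in W}\frac1{d(t,w)}\Big).
\end{equation}
\end{lemma}
\begin{proof}
Let $W'=\{w\in W:|w-t|<1\}$ and $P(u)=\prod_{w\in W'}(u-w)$, so that $|P(t)|=D_W(t)$. Near $t$, the function $\varphi$ is its Lagrange interpolant on $W'$ plus $P(\cdot)\varphi[W',\cdot]$. By the Hermite--Genocchi formula, the divided difference $\varphi[W',\cdot]$ and its derivative have norm at most $A$. Both claims follow, since $|P'(w)|\ge D_{W\setminus\{w\}}(w)$ for $w\in W'$.
\end{proof}

Applying \eqref{eq.interp} to $\PP_W^\perp\h$ and using \eqref{eq.regular}, we obtain
\begin{equation}\label{eq.dist}
\kappa^{-1}D_W\le\|\PP_W^\perp\h\|\le\kappa D_W\quad(|W|<3S),\qquad
\det\bm G_W\asymp V(W)^2\quad(|W|\le3S).
\end{equation}
For $|W|<3S$ and $t\notin W$, let $\f_{W,t}$ be the unit vector in the direction $\PP_W^\perp\h(t)$. It satisfies
\begin{equation}\label{eq.dual}
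|\f_{W,t}^\HH\h(t)|\ge\kappa^{-1}D_W(t),\qquad |\f_{W,t}^\HH\h(u)|\le\kappa D_W(u)\ \text{ for all }u .
\end{equation}
Moreover, $(\bm G_X^{-1})_{ss}\asymp p_s^{-2}$ and $|x_s|p_s\ge\beta$. So the inverse of the Gram matrix of the vectors $x_s\h(\psi_s)$ has trace $O(\beta^{-2})$, which gives
\begin{equation}\label{eq.R0}
\det\R_{\mu_0}=(1+O(\beta^{-2}))\det\bm G_X\prod_s|x_s|^2\asymp\mathcal D .
\end{equation}
The next lemma is a local stability estimate of the type found in \cite{bgy,liuzhang}.

\begin{lemma}\label{lm.stable}
Let $T=\{\tau_s\}_{s\in[S]}$ satisfy $|\tau_s-\psi_s|\le\Delta_s/4$, and suppose $\omega:=\|\sum_s\xi_s\h(\tau_s)-\y_0\|\lesssim1$. Then
\begin{gather}
|\tau_s-\psi_s|\lesssim\frac{\omega}{|x_s|p_s^2},\qquad|\xi_s-x_s|\lesssim\frac{\omega}{p_s^2\Delta_s},\label{eq.stable}\\
\log\det\bm G_T+\sum_s\log|\xi_s|^2=\log\det\R_{\mu_0}+O(\omega/\beta+\beta^{-2}).\label{eq.stabledet}
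\end{gather}
\end{lemma}
\begin{proof}
By continuity, we may assume $T\cap X=\emptyset$. Testing the difference of the two signals against $\f_{T\cup X_s,\psi_s}$ gives the first bound.

Next, let $T_s=T\setminus\{\tau_s\}$ and $\varphi=\f_{T_s\cup X_s,\tau_s}^\HH\h$. Then $|\xi_s\varphi(\tau_s)-x_s\varphi(\psi_s)|\le\omega$ and $|\varphi(\tau_s)|\gtrsim p_s^2$. By \eqref{eq.deriv}, $|\varphi'|\lesssim p_s^2/\Delta_s$ between $\psi_s$ and $\tau_s$. With the first bound, this gives the second.

Thus, $|\tau_s-\psi_s|/\Delta_s$ and $|\xi_s/x_s-1|$ are $O(\omega/\beta)$. We move the points from $X$ to $T$ one at a time. If $W$ holds the other $S-1$ points, the Gram determinant is multiplied by $\|\PP_W^\perp\h(\tau_s)\|^2/\|\PP_W^\perp\h(\psi_s)\|^2$. This ratio is $1+O(\omega/\beta)$ by \eqref{eq.deriv} and \eqref{eq.dist}. Now \eqref{eq.R0} gives \eqref{eq.stabledet}.
\end{proof}

\subsection{A Determinant Inequality}

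Let $Z_k=\int V(\tau_1,\dots,\tau_k)^2\dd\mu^{\otimes k}$, with $Z_0=1$. Expanding in principal minors and using \eqref{eq.dist},
\begin{equation}\label{eq.minors}
\det\R_\mu=\sum_{J\subset\operatorname{supp}\mu}\det\bm G_J\prod_{\tau\in J}\mu(\{\tau\})\gtrsim\sum_{k=0}^{2S}Z_k .
\end{equation}

We use the following \emph{greedy matching} twice. Given points $\tau_1,\tau_2,\dots$, assign each in turn to the nearest source not yet assigned, and call its index $u_j$. If $s$ is still unassigned after step $j$, the triangle inequality gives
\begin{equation}\label{eq.greedy}
d(\tau_j,\psi_s)\ge d_{su_j}/2\ge\Delta_s/2 .
\end{equation}

The next lemma is the core of the proof. Its hypothesis says that $\mu$ can explain each source. The argument selects atoms at random, in the spirit of adaptive and volume sampling \cite{deshpande}, with weights tilted toward a suitably chosen source.

\begin{lemma}\label{lm.det}
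Let $A\ge1$. Suppose that, for all $s\in[S]$ and all multisets $W$ with $|W|<2S$,
\begin{equation}\label{eq.hyp}
|x_s|^2p_s^2D_W(\psi_s)^2\le A\Big(1+\int D_W^2D_{X_s}^2\dd\mu\Big).
\end{equation}
Then
\[
\sum_{k=0}^SZ_k+\beta^{-2}\sum_{k=0}^{2S}Z_k\gtrsim A^{-2S}\mathcal D .
\]
\end{lemma}
\begin{proof}
Add to $\Psi$ a point $\infty$ with $d(\infty,\cdot)\equiv1$, including $d(\infty,\infty)=1$, and set $\bar\mu=\mu+\delta_\infty$. Inequality \eqref{eq.greedy} remains valid. We draw a random sequence $\tau_1,\dots,\tau_m$ of random length $S\le m\le2S$. Write $P_k=\prod_{j\le k}d(\cdot,\tau_j)$. At step $k$, we choose an index $s_k$ from the past by a rule given below. We then draw $\tau_k$ from the probability measure proportional to $P_{k-1}^2D_{X_{s_k}}^2\bar\mu$.

By \eqref{eq.hyp}, the conditional probability of the point drawn is at most
\[
A\,\frac{P_{k-1}(\tau_k)^2\,\bar\mu(\{\tau_k\})}{F_k^2},\qquad\text{where }
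F_k=\frac{|x_{s_k}|p_{s_k}P_{k-1}(\psi_{s_k})}{D_{X_{s_k}}(\tau_k)} .
\]
We will show that every run satisfies
\begin{equation}\label{eq.goal}
F_1\cdots F_m\gtrsim\beta^{m-S}\sqrt{\mathcal D}.
\end{equation}
Since $\prod_kP_{k-1}(\tau_k)=V(\tau_1,\dots,\tau_m)$, summing the probabilities of all runs then gives
\[
1\lesssim\frac{A^{2S}}{\mathcal D}\sum_{m=S}^{2S}\beta^{-2(m-S)}\sum_{k=0}^m\binom mkZ_k,
\]
which proves the lemma.

To prove \eqref{eq.goal}, define
\[
b_s=|x_s|p_s^2\Delta_s\ge\beta,\qquad d_s(t)=\max\{d(t,\psi_s),\Delta_s\},\qquad
\rho_s(k)=\frac{\prod_{j\le k}d_s(\tau_j)}{p_s\Delta_s},
\]
and $\rho^*(k)=\max_s\rho_s(k)$. Both $\rho_s(k)$ and $\rho^*(k)$ are nonincreasing in $k$. Our rule will always ensure
\begin{equation}\label{eq.good}
P_{k-1}(\psi_{s_k})\gtrsim p_{s_k}\Delta_{s_k}\rho_{s_k}(k-1).
\end{equation}
Because $D_{X_s}\le\prod_{l\ne s}d_l$, this implies $F_k\gtrsim b_{s_k}\rho_{s_k}(k)\prod_l[\rho_l(k-1)/\rho_l(k)]$. The last factor telescopes, so
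\begin{equation}\label{eq.tele}
F_1\cdots F_m\gtrsim\frac{\prod_{k\le S}b_{s_k}\rho_{s_k}(k)}{\prod_lp_l\Delta_l}\cdot
\frac{\prod_{S<k\le m}b_{s_k}\rho_{s_k}(k)}{\prod_l\rho_l(m)} .
\end{equation}

\emph{Steps $k\le S$.} We run the greedy matching on the points drawn. Let $U_k$ be the set of indices unassigned after step $k$, with $U_0=[S]$. We choose $s_k\in U_{k-1}$ to maximize $b_s/\prod_{l\in U_{k-1}\setminus\{s\}}d_{sl}$. Then \eqref{eq.good} follows from \eqref{eq.greedy}. Also, \eqref{eq.greedy} and $d_s(\tau_k)\ge\Delta_s$ give, for $s\in U_{k-1}$,
\[
\rho_s(k)\gtrsim\frac{\prod_{l\notin U_{k-1}}d_{sl}}{p_s}=\frac1{\prod_{l\in U_{k-1}\setminus\{s\}}d_{sl}} .
\]
Comparing the maximizer $s_k$ with the candidate $u_k$, we get $b_{s_k}\rho_{s_k}(k)\gtrsim b_{u_k}/\prod_{l\in U_k}d_{u_kl}$. The product of these bounds over $k\le S$ is $\prod_sb_s/V(X)$. Hence, the first fraction in \eqref{eq.tele} is
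\[
\gtrsim\frac{\prod_s|x_s|p_s}{V(X)}=\sqrt{\mathcal D}.
\]

\emph{Steps $k>S$.} We first show that, for $k<2S$,
\begin{equation}\label{eq.rho}
\rho^*(k)\lesssim1+\max_l\frac{P_k(\psi_l)}{p_l\Delta_l}.
\end{equation}
Let $s$ attain $\rho^*(k)$. Choose $t$ with $\Delta_s/4\le|t-\psi_s|\le\Delta_s/2$ at distance $\gtrsim\Delta_s$ from $\tau_1,\dots,\tau_k$. Then $d(t,\tau_j)\gtrsim d_s(\tau_j)$ for all $j$, $D_X(t)\asymp p_s\Delta_s$, and $d(t,\psi_l)\ge\Delta_l/4$ for all $l$. The finite points drawn so far are distinct. If $W$ is their set, then $P_k\asymp\|\PP_W^\perp\h\|$ by \eqref{eq.dist}. Applying \eqref{eq.interp} to $\PP_W^\perp\h$ with nodes $X$, and dividing by $D_X(t)$, gives \eqref{eq.rho}.

Let $C_*\ge1$ be at least twice the implied constant in \eqref{eq.rho}. We stop at the first $m\ge S$ with $\rho^*(m)\le C_*$, and at $m=2S$ at the latest. Before stopping, we choose $s_k$ to maximize $P_{k-1}(\psi_s)/(p_s\Delta_s)$. By \eqref{eq.rho}, this maximum is $\gtrsim\rho^*(k-1)$. Thus, \eqref{eq.good} holds and $\rho_{s_k}(k-1)\gtrsim\rho^*(k-1)$.

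It remains to bound the second fraction in \eqref{eq.tele}. Call a step $k>S$ \emph{final} if $s_k$ is not chosen again. For a final step, $\rho_{s_k}(k)\ge\rho_{s_k}(m)$, which cancels the corresponding factor of the denominator. If $s_k$ is chosen again at step $k'$, then
\[
\rho_{s_k}(k)\ge\rho_{s_k}(k'-1)\gtrsim\rho^*(k'-1)\ge\max\{1,\rho^*(m)\}.
\]
The remaining factors of the denominator belong to indices never chosen after step $S$, and each is at most $\rho^*(m)$. If $\rho^*(m)\le C_*$, they are bounded. Otherwise $m=2S$, and their number equals the number of nonfinal steps. In both cases, the fraction is $\gtrsim\beta^{m-S}$. This proves \eqref{eq.goal}.
\end{proof}

\subsection{Noise and Extra Atoms}

The proof of the next lemma uses the known formula for the mean projection of a determinantal point process \cite{derezinski}, which we rederive.

\begin{lemma}\label{lm.noise}
For every $\mu$, we have $\n^\HH(\I-\R_\mu^{-1})\n\le\epsilon(\n)^2\tr(\I-\R_\mu^{-1})$.
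\end{lemma}
\begin{proof}
Let $w_J$ be the term indexed by $J$ in \eqref{eq.minors}, divided by $\det\R_\mu$. Expanding $\det(\R_\mu+\bm v\bm v^\HH)$ in the same way gives $\bm v^\HH\R_\mu^{-1}\bm v=\sum_Jw_J\|\PP_J^\perp\bm v\|^2$ for every $\bm v$. So $\I-\R_\mu^{-1}=\sum_Jw_J\PP_J$. The claim follows because $\tr\PP_J=|J|$ whenever $w_J>0$.
\end{proof}

\begin{lemma}\label{lm.cert}
Let $\lambda=1$, let $\h$ be $(3m,\kappa)$-regular, and let $T$ be a set of $m$ points at which $g=g'=0$. Suppose that
\[
\int D_T^2\dd\mu\le A,\qquad \epsilon(\R_\mu^{-1}\y)\le\zeta,\qquad
\sqrt{K(\tau)}\le\zeta D_{T\setminus\{\tau\}}(\tau)\quad(\tau\in T).
\]
If $\zeta$ is small enough in terms of $m,\kappa,A$, then $g\ge cD_T^2$ on $\Psi$ for some $c>0$.
\end{lemma}
\begin{proof}
Constants here depend on $m$ and $\kappa$. Put $\R=\R_\mu$, $\bm z=\R^{-1}\y$, and $\bm Q=\R^{-1}-\bm z\bm z^\HH$, so that $g=\h^\HH\bm Q\h$. Fix $t\notin T$. Let $T'=\{\tau\in T:|\tau-t|<1\}$ and $P(u)=\prod_{\tau\in T'}(u-\tau)$. Within distance $1$ of $t$, write $\h=\h_0+P\h_1$, where $\h_0$ is the Lagrange interpolant on $T'$ and $\h_1=\h[T',\cdot]$. Then
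\[
g=g_0+P^2\,\h_1^\HH\bm Q\h_1,\qquad g_0=2\,\mathsf{Re}\{\h_0^\HH\bm Q\h\}-\h_0^\HH\bm Q\h_0 .
\]

On $T$, we have $|\bm z^\HH\h|=\|\R^{-1/2}\h\|=\sqrt K$. Hence, $\bm z^\HH\h_0$ and $\R^{-1/2}\h_0$ are polynomials in $u-t$ with coefficients $O(\zeta)$. A divided difference of $\h$ of order $i\le2m$ has norm at most $\kappa$ and lies in the span of $i+1$ atoms. So $|\bm z^\HH\h_1(t)|\lesssim\zeta$ and, by taking limits, $|\bm z^\HH\h^{(i)}|\lesssim\zeta$. Also, $\|\R^{-1/2}\h^{(i)}\|\le\kappa$. It follows that the derivatives of $g_0$ of orders $0,\dots,2m$ are $O(\zeta)$. As $g_0$ has a double zero at each point of $T'$, we get $|g_0(t)|\lesssim\zeta P(t)^2$.

The vector $\f=\f_{T,t}$ is orthogonal to $\h_0$. By \eqref{eq.dual}, $|\f^\HH\h_1(t)|\ge1/\kappa$ and $\f^\HH\R\f\le1+\kappa^2A$. The Cauchy--Schwarz inequality gives $\h_1(t)^\HH\R^{-1}\h_1(t)\ge\kappa^{-2}(1+\kappa^2A)^{-1}$. Therefore,
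\[
g(t)\ge\big[\kappa^{-2}(1+\kappa^2A)^{-1}-O(\zeta)\big]D_T(t)^2. \qedhere
\]
\end{proof}

\subsection{Completing the Proof}

Write $\R=\R_\mu$, $\epsilon=\epsilon(\n)$, and
\[
\hat\y=\int\h q\dd\mu,\qquad\bm r=\hat\y-\y_0,\qquad E=\int|q|^2\dd\mu,\qquad\mathcal E=S+E+\|\bm r\|^2 .
\]
Then $\R^{-1}\y=\n-\bm r$ and $\y^\HH\R^{-1}\y=E+\|\n-\bm r\|^2$. The representation $\y=\n+\sum_sx_s\h(\psi_s)$ gives $\y^\HH\R_{\mu_0}^{-1}\y\le\|\n\|^2+S$. So $\LL(\mu)\le\LL(\mu_0)$ implies
\begin{equation}\label{eq.basic}
\log\det\R+E+\|\bm r\|^2\le\log\det\R_{\mu_0}+S+2|\n^\HH\bm r| .
\end{equation}

\emph{Step 1: The fit is bounded.} Let $\R_1=\R_{\mu+\mu_0}$ and $\f=\R_1^{-1}\n$. The Cauchy--Schwarz inequality gives $|\f^\HH\bm r|^2\le(E+S)\f^\HH(\R_1-\I)\f$. Splitting $\n=\f+(\n-\f)$, we obtain
\[
|\n^\HH\bm r|^2\le\mathcal E\big[\f^\HH(\R_1-\I)\f+\|\n-\f\|^2\big]=\mathcal E\,\n^\HH(\I-\R_1^{-1})\n .
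\]
By stationarity, $\tr(\I-\R^{-1})=\int K\dd\mu=E$. The matrix $\R^{-1}-\R_1^{-1}$ has rank at most $S$ and norm at most $1$. So Lemma~\ref{lm.noise} yields $|\n^\HH\bm r|\le\epsilon\mathcal E$.

Next, we test $\y_0=\hat\y-\bm r$ against $\f_{W\cup X_s,\psi_s}$, where $W$ is a set disjoint from $X$ with $|W|<2S$. By \eqref{eq.dual},
\[
|x_s|p_sD_W(\psi_s)\lesssim\|\bm r\|+\Big(E\int D_W^2D_{X_s}^2\dd\mu\Big)^{1/2}.
\]
By continuity, this holds for all multisets $W$ with $|W|<2S$. Thus, \eqref{eq.hyp} holds with $A\asymp\mathcal E$. Lemma~\ref{lm.det}, \eqref{eq.R0}, and \eqref{eq.minors} give $\det\R\gtrsim\mathcal E^{-2S}\det\R_{\mu_0}$. Substituting in \eqref{eq.basic}, we get $\mathcal E\le O(1)+2S\log\mathcal E+2\epsilon\mathcal E$. Since $\epsilon\le1/4$, this and \eqref{eq.basic} imply
\begin{equation}\label{eq.bounded}
\mathcal E\lesssim1,\qquad|\n^\HH\bm r|\lesssim\epsilon,\qquad\det\R\lesssim\mathcal D .
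\end{equation}

\emph{Step 2: Each source has a nearby atom.} By \eqref{eq.minors} and \eqref{eq.bounded}, $Z_k\lesssim\mathcal D$ for all $k\le2S$. Since $\beta$ is large and $A\lesssim1$, Lemma~\ref{lm.det} gives some $k\le S$ with $Z_k\gtrsim\mathcal D\gtrsim Z_{k+1}$. The ratio $Z_{k+1}/Z_k$ is a weighted average of $\int D_T^2\dd\mu$ over sets $T$ of $k$ atoms of $\mu$. Hence, one such set satisfies
\begin{equation}\label{eq.T}
\int D_T^2\dd\mu\lesssim1,\qquad\text{and so, by \eqref{eq.hyp},}\qquad |x_s|p_sD_T(\psi_s)\lesssim1\quad(s\in[S]).
\end{equation}

We run the greedy matching on $T$ in any order. If $k<S$, an unassigned source has $D_T(\psi_s)\gtrsim p_s$ by \eqref{eq.greedy}. This contradicts \eqref{eq.T}, since $|x_s|p_s^2\ge\beta$. So $k=S$.

If the last point $\tau$ is assigned to $s$, then $D_T(\psi_s)\gtrsim p_sd(\tau,\psi_s)$, and hence $d(\tau,\psi_s)\lesssim\Delta_s/\beta$. Any point can be placed last, so each lies in one of the disjoint intervals $|t-\psi_s|\le\Delta_s/4$. No two lie in the same interval. Otherwise, placing one first and the other last would assign both to the same source. We can thus label $T=\{\tau_s\}$ with $|\tau_s-\psi_s|\le\Delta_s/4$.

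\emph{Step 3: The residual is small.} Write $\PP_T\h(t)=\sum_s\ell_s(t)\h(\tau_s)$. The function $\ell_s$ is the multiple of $\f_{T\setminus\{\tau_s\},\tau_s}^\HH\h$ that equals $1$ at $\tau_s$. So $|\ell_s|\lesssim D_{T\setminus\{\tau_s\}}/p_s$. Define
\[
\bm\xi=\int\bm\ell\,q\dd\mu,\qquad\bm\Gamma=\int\bm\ell\bm\ell^\HH\dd\mu .
\]
Then $\PP_T\hat\y=\sum_s\xi_s\h(\tau_s)$ and $\|\PP_T^\perp\hat\y\|^2\lesssim E\int D_T^2\dd\mu\lesssim1$. Thus, Lemma~\ref{lm.stable} applies. It gives $|x_s|^2\asymp|\xi_s|^2\le E\,\Gamma_{ss}\lesssim\Gamma_{ss}$.

For $s\ne l$, every $t$ satisfies $d(t,\tau_l)\ge\Delta_l/4$ or $d(t,\tau_s)\ge\Delta_s/4$. In the first case, $|\ell_l(t)|\lesssim D_T(t)/(p_l\Delta_l)\le D_T(t)|x_l|/\beta$, and the second case is symmetric. By \eqref{eq.T}, $|\Gamma_{sl}|\lesssim\beta^{-1}\sqrt{\Gamma_{ss}\Gamma_{ll}}$. Consequently,
\begin{equation}\label{eq.diag}
(1-C/\beta)\diag(\Gamma_{ss})\preceq\bm\Gamma\preceq(1+C/\beta)\diag(\Gamma_{ss}).
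\end{equation}

Since $\R\succeq\I$, its determinant is at least that of its compression to the range of $\PP_T$. So $\det\R\ge\det\bm G_T\det\bm\Gamma$. Also, $E\ge\bm\xi^\HH\bm\Gamma^{-1}\bm\xi$ by Bessel's inequality. Using \eqref{eq.diag} and $\log\gamma+a/\gamma\ge1+\log a$, we obtain
\begin{equation}\label{eq.sharp}
\log\det\R+E\ge\log\det\bm G_T+\sum_s\log|\xi_s|^2+S-O(1/\beta).
\end{equation}
Together with \eqref{eq.stabledet}, \eqref{eq.basic}, and \eqref{eq.bounded}, this yields $\|\bm r\|^2\lesssim1/\beta+\epsilon\lesssim1/C_0$.

\emph{Step 4: There are no other atoms.} We check the hypotheses of Lemma~\ref{lm.cert}. The points $\tau_s$ are interior zeros of $g\ge0$, so $g'(\tau_s)=0$. By Step 3, $\epsilon(\R^{-1}\y)\le\epsilon+\|\bm r\|\lesssim C_0^{-1/2}$. For any vector $\f$, \eqref{eq.diag} and \eqref{eq.T} give
\[
|x_s|^2|\f^\HH\h(\tau_s)|^2\lesssim\int|\f^\HH\PP_T\h|^2\dd\mu\lesssim\int|\f^\HH\h|^2\dd\mu+\|\f\|^2=\f^\HH\R\f .
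\]
Taking $\f=\R^{-1}\h(\tau_s)$ shows that $\sqrt{K(\tau_s)}\lesssim1/|x_s|\le p_s/\beta\lesssim D_{T\setminus\{\tau_s\}}(\tau_s)/C_0$. Hence, for large $C_0$, Lemma~\ref{lm.cert} gives $g>0$ outside $T$. By stationarity, the support of $\mu$ is exactly $T$.

\emph{Step 5: Error bounds.} Now $\bm\Gamma$ is diagonal and $\xi_s=\hat x_s$. So \eqref{eq.sharp} holds without its error term, and Lemma~\ref{lm.stable} applies with $\omega=\|\bm r\|$. As $\bm r$ lies in the span of $2S$ atoms, $|\n^\HH\bm r|\le\sqrt{2S}\,\epsilon\|\bm r\|$. Then \eqref{eq.basic} gives
\[
\|\bm r\|^2\lesssim(\epsilon+1/\beta)\|\bm r\|+\beta^{-2},
\]
that is, $\|\bm r\|\lesssim\epsilon+1/\beta$. Undoing the scaling, $\|\bm r\|\lesssim\eta$. Finally, \eqref{eq.stable} and $\eta\le2\beta/C_0^2$ give \eqref{eq.errors}. \hfill$\square$

\section{Proof of Theorem~\ref{thm.local}}\label{app.local}

We place the atoms at an electrostatic equilibrium, as in Stieltjes' description of the zeros of Jacobi polynomials \cite[Sec.~6.7]{szego}, and then choose the weights. Constants may depend on everything except $\Delta$.

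\emph{Step 1: The equilibrium.} Let $(u_1,u_2,u_3)=(-1,0,1)$, $Q(v)=v^3-v$, and $v_*=D+1/2$. The residues of $(v-v_*)/Q(v)$ sum to zero. So this function has a primitive $U_0(v)=\sum_s\nu_s^0\log|v-u_s|$ with $\sum_s\nu_s^0=0$. We have $U_0'(v_*)=0$, and $U_0''>0$ on a closed interval $J\subset[D,D+1]$ centered at $v_*$. For $\theta>0$, put
\[
U(v)=(m-3)\log|v|+\theta U_0(v)=\sum_s\nu_s\log|v-u_s|,\qquad\sum_s\nu_s=m-3 .
\]
For $v_1<\dots<v_m$ in $J$, let $\mathcal V(\bm v)=\prod_{i<j}(v_j-v_i)$ and
\[
G(\bm v)=\sum_jU(v_j)-\log\mathcal V(\bm v).
\]
For large $\theta$, the function $G$ is strictly convex and diverges at collisions. Its minimizer $\bm v^0$ tends to $(v_*,\dots,v_*)$ as $\theta\to\infty$. We fix $\theta$ so that $\bm v^0$ lies in the interior of $J^m$. With $P_{\bm v}(u)=\prod_j(u-v_j)$, we set
\[
x_s=\frac1{Q'(u_s)P_{\bm v^0}(u_s)} .
\]

\emph{Step 2: A limiting problem.} Consider minimizing
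\[
F(\bm v,\bm\gamma,\bm\xi)=\sum_j\Big(\log\gamma_j+\frac{|\xi_j|^2}{\gamma_j}\Big)+2\log\mathcal V(\bm v)
\]
subject to
\begin{equation}\label{eq.moments}
\sum_sx_su_s^k=\sum_j\xi_jv_j^k,\qquad 0\le k\le m+1 .
\end{equation}
A complex measure on $m+3$ points that annihilates all polynomials of degree at most $m+1$ is a multiple of the divided difference. Thus, \eqref{eq.moments} holds exactly when, for some $\alpha\ne0$,
\[
x_s=\frac{\alpha}{Q'(u_s)P_{\bm v}(u_s)},\qquad \xi_j=-\frac{\alpha}{Q(v_j)P_{\bm v}'(v_j)} .
\]
Each $|P_{\bm v}(u_s)|$ is then a fixed multiple of $|\alpha|$. Since $\prod_j|Q(v_j)|=\prod_s|P_{\bm v}(u_s)|$, we find
\[
\log\Big(\mathcal V(\bm v)\prod_j|\xi_j|\Big)=(m-3)\log|\alpha|-\log\mathcal V(\bm v)+\text{const}=G(\bm v)+\text{const}.
\]
The best variances are $\gamma_j=|\xi_j|^2$, which give $F=2G(\bm v)+\text{const}$. The point $\bm v^0$ is feasible with $\alpha=1$. So the constrained problem has a unique minimizer $(\bm v^0,\bm\gamma^0,\bm\xi^0)$.

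\emph{Step 3: Small $\Delta$.} Let $\mathcal N$ be a small compact neighborhood of $(\bm v^0,\bm\gamma^0)$, and consider $\mu=\sum_j\gamma_j\delta_{\Delta v_j}$ for $(\bm v,\bm\gamma)\in\mathcal N$. Letting points coalesce in \eqref{eq.regular} shows that $\h(0),\dots,\h^{(m+1)}(0)$ are linearly independent. By Taylor expansion, the Gram determinant of the atoms is $(c+o(1))\Delta^{m(m-1)}\mathcal V(\bm v)^2$ for a constant $c>0$. By \eqref{eq.regular}, the smallest eigenvalue of their Gram matrix is $\gtrsim\Delta^{2m-2}\gg\lambda$. Hence, uniformly on $\mathcal N$,
\[
\LL(\mu)=c_\Delta+o(1)+\min_{\bm\xi}\Big[F(\bm v,\bm\gamma,\bm\xi)+\lambda^{-1}\Big\|\y-\sum_j\xi_j\h(\Delta v_j)\Big\|^2\Big],
\]
where $c_\Delta$ does not depend on $(\bm v,\bm\gamma)$ and the minimum is attained at the posterior mean.

At $(\bm v^0,\bm\gamma^0,\bm\xi^0)$, the residual is $O(\Delta^{m+2})$, so the last term is $O(\Delta)$. Now let $\mu$ minimize $\LL$ over $\mathcal N$. Its $\bm\xi$ and its last term are bounded. By Taylor expansion, \eqref{eq.moments} then holds up to $O(\Delta^{1/2})$. Every limit point as $\Delta\to0$ is therefore feasible and optimal for the limiting problem. So the parameters of $\mu$ converge to $(\bm v^0,\bm\gamma^0)$, and the last term tends to zero.

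For small $\Delta$, the minimizer is interior to $\mathcal N$, so $g=g'=0$ on its support $T$. We rescale to $\lambda=1$. Then $\|\R_\mu^{-1}\y\|\to0$ and $\int D_T^2\dd\mu=0$. For $\tau\in T$, we have $K(\tau)\le1/\mu(\{\tau\})\lesssim\Delta^{2m+3}$, whereas $D_{T\setminus\{\tau\}}(\tau)\asymp\Delta^{m-1}$. Lemma~\ref{lm.cert} gives $g\ge cD_T^2$.

\emph{Step 4: Local minimality among all measures.} Fix such a $\Delta$, on which constants may now depend. Choose disjoint closed intervals $J_j$ around the atoms on which $g''>0$. For $\mu_1$ weakly close to $\mu$, form $\mu_2$ by moving the mass in each $J_j$ to its barycenter $t_j$ and discarding the rest. The parameters of $\mu_2$ lie in $\mathcal N$, so $\LL(\mu_2)\ge\LL(\mu)$. Put
\[
\omega=\sum_j\int_{J_j}(t-t_j)^2\dd\mu_1(t)+\mu_1\Big(\Psi\setminus\bigcup_jJ_j\Big).
\]
Then $\omega\to0$ as $\mu_1\to\mu$, and $\|\R_{\mu_1}-\R_{\mu_2}\|=O(\omega)$. The gradient function $g_2$ of $\mu_2$ is $C^2$-close to $g$. It is thus uniformly strongly convex on each $J_j$ and bounded away from zero elsewhere. Consequently,
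\[
\LL(\mu_1)-\LL(\mu_2)=\int g_2\dd(\mu_1-\mu_2)+O(\omega^2)\ge c\,\omega-O(\omega^2)\ge0 .
\]
Hence, $\mu$ is a local minimizer. \hfill$\square$

\section{Proof of Lemma~\ref{lm.array}}\label{app.array}

For (a), all derivatives of $\bm a_L$ have norm at most $1$. Let $m=\lfloor L/k\rfloor$ and $e(u)=1-m^{-1}\sum_{l=1}^me^{\mathrm jlu/L}$, so that $|e|\le2$ and $e(0)=0$. Put $\theta=|u|/L\in[0,\pi]$. If $\theta\le\pi/(2m)$, then $|\mathsf{Im}\,e(u)|\ge m\theta/\pi$. If $\pi/(2m)\le\theta\le\pi/m$, the terms with $l\ge m/2$ give $\mathsf{Re}\,e(u)\ge1/8$. If $\theta\ge\pi/m$, the Dirichlet kernel formula gives $\mathsf{Re}\,e(u)\ge1/2$. Thus, $|e(u)|\gtrsim d(u,0)$, with a constant depending only on $k$.

For $|W|<k$, consider
\[
\varphi(u)=\Big(\sum_{l=0}^{m-1}e^{\mathrm jl(u-t)/L}\Big)\prod_{w\in W}e(u-w).
\]
This is a polynomial of degree less than $L$ in $e^{\mathrm ju/L}$. So $\varphi=\f^\HH\bm a_L$, where $\|\f\|\le2^k\sqrt{mL}$ by Parseval's identity. It vanishes on $W$, and $|\varphi(t)|\gtrsim mD_W(t)$. Since $m\ge L/(2k)$, we get $\|\PP_W^\perp\bm a_L(t)\|\ge|\varphi(t)|/\|\f\|\gtrsim D_W(t)$.

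For (b) and (c), we use the following fact \cite{warren,pollack}: $N$ real polynomials of degree at most $L$ in $p\le N$ variables take at most $(CLN/p)^p$ sign patterns. Let $\Sigma_k$ be the set of unit vectors of the form $\sum_{i\le k}c_i\bm\Phi\bm a_L(t_i)$. Their real coordinates are polynomials of degree at most $L$ in $4k$ real variables, namely the real and imaginary parts of $c_i$ and $e^{\mathrm jt_i/L}$. We compare each coordinate with all multiples of $\zeta/\sqrt{2M}$ in $[-1,1]$, and keep one vector of $\Sigma_k$ for each sign pattern. For $0<\zeta\le1$, this gives a $\zeta$-net of $\Sigma_k$ with at most $(CLM/\zeta)^{Ck}$ points.

For (b), we take such a net for $k+1$ atoms of $\bm a_L$ itself, with $\zeta=1/(4\sqrt L)$. By Bernstein's inequality \cite[Ch.~2]{vershynin}, each net point $\bm v$ satisfies $3/4\le\|\bm\Phi\bm v\|\le5/4$ with probability at least $1-2e^{-cM}$. Since $\|\bm\Phi\|\le\sqrt L$, a union bound gives $\|\bm v\|/2\le\|\bm\Phi\bm v\|\le2\|\bm v\|$ for all combinations $\bm v$ of $k+1$ atoms. Taking limits, this also holds for the derivatives of $\bm a_L$ up to order $k$. So (b) follows from (a).

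For (c), we take $\zeta=M^{-1/2}$. By the Gaussian tail bound, $|\n^\HH\bm v|\le C\sigma\sqrt{k\log(LM/\delta)}$ on the net of $\Sigma_k$, except with probability $2^{-k-1}\delta$. Also, $\|\n\|\le C\sigma\sqrt{M+\log(1/\delta)}$, except with probability $\delta/2$. Passing from the net to $\Sigma_k$ adds at most $\zeta\|\n\|$. A union bound over $k\ge1$ completes the proof. \hfill$\square$

\end{document}
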